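# Estimating a tail coefficient when the type of the tail is unknown: asymptotic normality and minimax bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Gardes, Girard and Guillou placed Weibull-type, log-Weibull and Pareto-type tails in one family, with a type parameter $\tau\in[0,1]$ and a coefficient $\theta>0$. They proved that a normalized Hill statistic is an asymptotically Gaussian estimator of $\theta$ when $\tau$ is known. Here both parameters are unknown. The log-quantile function is assumed absolutely continuous in the tail, and the relative departure of its derivative from the model is bounded by an envelope of power, stretched exponential or exponential type. For the first two types, we find the asymptotic minimax errors in probability for $\tau$ and $\theta$, with their exact constant, and one data-driven estimator attains them all. For exponential envelopes we find the minimax rate up to constants, and for the envelopes $e^{-rt}$ also the cost of adapting to $r$. When the departure is asymptotically proportional to the envelope, suitable deterministic sample fractions give asymptotic normality at the minimax rate.

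**AMS Subject Classifications:** 62G32, 62G20, 62C20.

**Keywords:** Weibull tail-distributions, Hill statistic, asymptotic normality, minimax constant, adaptive estimation.

## 1 Motivations

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent observations with distribution function $F$, and let $V(t)=\log F^{\leftarrow}(1-e^{-t})$. This function grows like $\theta\log t$ for a Weibull tail-distribution with coefficient $\theta$, and like $\theta t$ for a Pareto-type distribution with tail index $\theta$. Gardes, Girard and Guillou [12] interpolate between the two cases. With $K_\tau(t)=\int_1^t x^{\tau-1}dx$, their model reads in quantile form:

$(\mathbf A_1(\tau,\theta))$ For large $t$, $V(t)=\theta K_\tau(t)+\log\ell(\exp K_\tau(t))$, where $\tau\in[0,1]$, $\theta>0$ and $\ell$ is slowly varying.

Put $t(k)=\log(n/k)$ and $\mu_z(t)=\int_0^\infty(t+x)^{z-1}e^{-x}dx$. They estimate $\theta$ by rescaling the Hill statistic [14]:

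$$\hat\theta_{n,\tau}(k)=\frac{H_n(k)}{\mu_\tau(t(k))},\qquad H_n(k)=\frac1{k-1}\sum_{i=1}^{k-1}\log\frac{X_{n-i+1,n}}{X_{n-k+1,n}}.$$

Their Theorem 1 assumes that $\tau$ is known and that a second-order condition holds, with index $\rho<0$ and auxiliary function $b$. It states that $\sqrt{k_n}(\hat\theta_{n,\tau}(k_n)-\theta)$ is asymptotically Gaussian if $(k_n)$ is intermediate ($k_n\to\infty$, $k_n/n\to0$) and

$$\sqrt{k_n}\,b(\exp K_\tau(t(k_n)))\to\lambda.\tag{1}$$

To know $\tau$ is to know in advance whether the tail is light or heavy. Section 5 of [12] suggests estimating it from two Hill statistics, and leaves open their joint distribution and the choice of the two sample fractions. El Methni, Gardes, Girard and Guillou [11] proved asymptotic normality for estimators of this kind, assuming that the bias of each statistic is negligible against its own standard deviation.

The parameter $\tau$ is also the log-generalized Weibull index of de Valk [17], who estimates it from three order statistics. His limit theorem centered at $\tau$ needs a remainder of smaller order than $1/(t\sqrt{\log t})$. Asymptotically Gaussian estimators based on log-spacings are given in [18, 1]. All these results concern a fixed $F$ and deterministic sample fractions. The lower bounds [13, 9, 2] and the adaptive procedures [10, 6, 5] known to us take the type of the tail as given.

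This paper determines how well $(\tau,\theta)$ can be estimated when $V'$ departs from $\theta t^{\tau-1}$ by a relative amount controlled by a regular envelope.

- Under the assumptions of Theorem 1 of [12], read as in Section 2 and with $\lambda\ne0$, we obtain asymptotic normality without knowing $\tau$. The rate improves on that of [11] by a factor of order at least $(\log n)^{1-\tau}$. The theorem also covers the log-normal and log-gamma laws, which violate the condition $\rho<0$.
- For power and stretched exponential envelopes, we find the minimax errors with their exact constant. These envelopes cover the second-order condition of [12] for every $\tau<1$.
- We give a data-driven choice of both sample fractions that attains this constant. For the exponential envelopes $e^{-rt}$, it attains the best rate possible when $r$ is unknown.

Section 2 sets out the model and the estimators, and Section 3 the results. Section 4 lists their limitations. Section 5 and the Appendix contain the proofs.

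## 2 Model and estimators

### 2.1 Definition and first properties

The second-order condition of [12] is a locally uniform equivalence. We read it literally, as a statement on a ratio:

$(\mathbf A_2(\rho))$ There are $\rho<0$ and $b(x)\to0$ such that $\log(\ell(yx)/\ell(x))/(b(x)K_\rho(y))\to1$ as $x\to\infty$, uniformly for $y$ in bounded subsets of $(1,\infty)$.

Our basic assumption lies between $(\mathbf A_1)$ alone and the pair $(\mathbf A_1)$, $(\mathbf A_2)$:

$(\mathbf A_3(\tau,\theta))$ For some $t_*\ge1$, $V$ is finite and locally absolutely continuous on $[t_*,\infty)$, and $V'(t)=\theta t^{\tau-1}e^{\beta(t)}$ almost everywhere. Here $\tau\in[0,1]$, $\theta>0$, and $\beta$ is bounded and tends to $0$.

An *envelope* is a positive $C^1$ function $B$ on $[t_*,\infty)$ such that $\kappa(t)=-tB'(t)/B(t)$ is positive and satisfies one of the following:

- **(P)** $\kappa(t)\to a\in(0,\infty)$ (power type);
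- **(S)** $\kappa$ is regularly varying with index $\alpha\in(0,1)$ (stretched exponential type);
- **(E)** $\kappa(t)/t\to r\in(0,\infty)$ (exponential type).

We set $r=0$ under (P) and (S), and $\alpha=1$ under (E). The class $\mathcal C(B)$ consists of all $F$ that satisfy $(\mathbf A_3(\tau,\theta))$ for some $(\tau,\theta)$, with $|\beta|\le B$ on $[t_*,\infty)$. The pair $(\tau,\theta)$ is determined by $F$.

**Proposition 1** *Conditions $(\mathbf A_1(\tau,\theta))$ and $(\mathbf A_2(\rho))$ imply $(\mathbf A_3(\tau,\theta))$. Moreover, there are an envelope $B$ and $\omega\in\{-1,1\}$ such that*
$$\theta\beta(t)\sim b(\exp K_\tau(t))\sim\omega\theta B(t),\qquad\kappa(t)\sim|\rho|t^\tau.$$

Thus $\tau=0$, $0<\tau<1$ and $\tau=1$ lead to (P), (S) and (E) respectively. In $\mathcal C(B)$ no such link between $\tau$ and $B$ is imposed.

### 2.2 Examples

Let $q(t)$ be the standard Gaussian quantile of order $1-e^{-t}$. Mills' ratio gives $q'=q^{-1}(1+O(q^{-2}))$ and $q^2=2t-\log t+O(1)$. Hence the standard Gaussian law satisfies $(\mathbf A_3(0,1/2))$ with $\beta(t)\sim\log t/(2t)$, and the standard log-normal law satisfies $(\mathbf A_3(1/2,1/\sqrt2))$ with $\beta(t)\sim\log t/(4t)$. If $\log X$ is gamma with shape $p\neq1$ and unit scale, then $(\mathbf A_3(1,1))$ holds with $\beta(t)\sim(p-1)/t$.

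All three laws have envelopes of type (P). By Proposition 1, the last two satisfy $(\mathbf A_2(\rho))$ for no $\rho<0$.

### 2.3 Definition of the estimators

For $2\le k<k'<n$, let $\hat\tau_n(k,k')$ be the smallest minimizer over $z\in[-1,2]$ of
$$\left|\log\frac{\mu_z(t(k))}{\mu_z(t(k'))}-\log\frac{H_n(k)}{H_n(k')}\right|,$$
and let $\hat\theta_n(k,k')=H_n(k)/\mu_{\hat\tau_n(k,k')}(t(k))$. If a Hill statistic is undefined or zero, the pair is set to $(0,1)$. Up to the truncation, this is the construction of [11]. What is new is the choice of $k$ and $k'$.

Throughout, $L=\log\log n$, $w=0.2784\ldots$ is the root of $we^{1+w}=1$, and $u=1+w$. Define

$$\gamma_n(k)=\frac{\log k}{2L}\max\left\{1,\log\frac{\log k}{L^2}\right\},\qquad k^+=\left\lceil n\exp\{-t(k)e^{-u/\gamma_n(k)}\}\right\rceil,$$

and write $\hat\tau_n^+(k)=\hat\tau_n(k,k^+)$ and $\hat\theta_n^+(k)=\hat\theta_n(k,k^+)$.

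The reason for this rule is as follows. If $t(k')=t(k)e^{-x/\kappa}$, the largest bias of $\hat\tau_n$ is about $\kappa B\,(1+e^x)/x$, and

$$\min_{x>0}\frac{1+e^x}{x}=\frac{1+e^u}{u}=\frac1w.\tag{2}$$

The function $\kappa$ is unknown, but $\gamma_n(k)\sim\kappa(t(k))$ near the best $k$, for every envelope (Lemma 4). Levels in a fixed ratio were used in [17]. Under (S) and (E), our ratio tends to one.

To select $k$, let $\mathcal K_n$ be the set of powers of $2$ in $I_n=[e^{\sqrt L},n^{1-1/L}]$, and put $\Delta_n(m)=16\gamma_n(m)\sqrt{L/m}$. Following Lepski's principle [15], let $\hat k_n$ be the largest $k\in\mathcal K_n$ such that

$$\max\left\{|\hat\tau_n^+(k)-\hat\tau_n^+(m)|,\ \frac1L\left|\log\frac{\hat\theta_n^+(k)}{\hat\theta_n^+(m)}\right|\right\}\le\Delta_n(m)\quad\text{for all }m\in\mathcal K_n,\ m\le k.\tag{3}$$

The estimators $\tau_n^\star=\hat\tau_n^+(\hat k_n)$ and $\theta_n^\star=\hat\theta_n^+(\hat k_n)$ depend on the data alone.

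## 3 Asymptotic properties

Given an envelope $B$ and a large real $n$, define $s_n$, $\nu_n$ and $R_n$ by

$$ne^{-s_n}B^2(s_n)=1,\qquad\nu_n=ne^{-s_n},\qquad R_n=\frac{\kappa(s_n)B(s_n)}{w}=\frac{s_n|B'(s_n)|}{w}.$$

The sample fraction $\nu_n$ balances the bias and the standard deviation of one Hill statistic.

### 3.1 Main results

**Theorem 1** *Suppose that $(\mathbf A_3(\tau,\theta))$ holds and that $\beta(t)/B(t)\to\omega\in\mathbb R$ for some envelope $B$. Let $(k_n)$ be intermediate with $\sqrt{k_n}B(t(k_n))\to\lambda_0\in[0,\infty)$. If $\lambda_0=0$, assume also that $k_n\ge\nu_n/L$. Then*

$$\frac{u\sqrt{k_n}}{\gamma_n(k_n)}\left(\hat\tau_n^+(k_n)-\tau,\ \frac{\hat\theta_n^+(k_n)-\theta}{\theta L}\right)\xrightarrow{d}(W,-W),\qquad W\sim\mathcal N\left(\frac{\lambda_0\omega(1-e^u)}{1+r},\,1-e^{-u/r}\right),$$

*where $e^{-u/r}=0$ if $r=0$.*

For $\lambda_0>0$, the errors on $\tau$ and $\theta$ are of orders $R_n$ and $LR_n$. Theorem 1 follows from a result on general pairs of sample fractions. Let

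$$h(t)=\int_0^\infty V'(t+x)e^{-x}dx,\qquad\bar\beta(t)=\log\frac{h(t)}{\theta\mu_\tau(t)},\qquad\xi_n(k)=\log\frac{\hat\theta_{n,\tau}(k)}{\theta},$$

with $\xi_n(k)=\infty$ when it is undefined.

**Proposition 2** *Suppose that $(\mathbf A_3(\tau,\theta))$ holds. Let $k_n<k_n'$ be intermediate with $k_n/k_n'\to c\in[0,1)$. Put $t_n=t(k_n)$, $t_n'=t(k_n')$ and $D_n=\log(t_n/t_n')$.*

*(i) The vector $\sqrt{k_n}\,(\xi_n(k_n)-\bar\beta(t_n),\ \xi_n(k_n')-\bar\beta(t_n'))$ has a centered Gaussian limit, with variances $1$ and $c$ and covariance $c$.*

*(ii) Suppose also that $\sqrt{k_n}(\bar\beta(t_n),\bar\beta(t_n'))\to(\lambda_1,\lambda_2)\in\mathbb R^2$, $D_n=o(\log t_n)$ and $\sqrt{k_n}D_n/\log t_n\to\infty$. Then*
$$\sqrt{k_n}D_n\left(\hat\tau_n(k_n,k_n')-\tau,\ \frac{\hat\theta_n(k_n,k_n')-\theta}{\theta\log t_n}\right)\xrightarrow{d}(W,-W),\qquad W\sim\mathcal N(\lambda_1-\lambda_2,1-c).$$

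The first coordinate in (i) is a statement of a classical kind, see [7]. Together with Proposition 1 and (6) below, it returns Theorem 1 of [12].

The next two theorems are uniform over $\mathcal C(B)$. For estimators $\tilde\tau$ and $\tilde\theta>0$, define the losses
$$d_1=|\tilde\tau-\tau|,\qquad d_2=L^{-1}|\log(\tilde\theta/\theta)|.$$

**Theorem 2** *(i) Under (P) or (S), the estimators $(\tau_n^\star,\theta_n^\star)$ satisfy, for every $\varepsilon>0$,*
$$\sup_{F\in\mathcal C(B)}\mathbb P_F\big(\max(d_1,d_2)>(1+\varepsilon)R_n\big)\to0.$$

*(ii) Under (E), the same holds with $(1+\varepsilon)R_n$ replaced by $CR_{n/L}$, where $C$ is an absolute constant. For $B_r(t)=e^{-rt}$, $t\ge1$, the convergence is uniform over $r$ in compact subsets of $(0,\infty)$.*

*(iii) For every envelope, $(\hat\tau_n^+(\lceil\nu_n\rceil),\hat\theta_n^+(\lceil\nu_n\rceil))$ satisfies $\max(d_1,d_2)=O_{\mathbb P}(R_n)$ uniformly over $\mathcal C(B)$.*

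**Theorem 3** *Let $j\in\{1,2\}$, and let the infima below run over all estimators.*

*(i) Under (P) or (S), for every $\varepsilon\in(0,1)$,*
$$\liminf_{n\to\infty}\ \inf\sup_{F\in\mathcal C(B)}\mathbb P_F\big(d_j\ge(1-\varepsilon)R_n\big)\ge\frac12.$$

*(ii) Under (E), there is $c>0$ such that $\liminf_n\inf\sup_{F\in\mathcal C(B)}\mathbb P_F(d_j\ge cR_n)\ge1/3$.*

*(iii) For $0<r_-<r_+<\infty$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf\sup_{r\in[r_-,r_+]}\ \sup_{F\in\mathcal C(B_r)}\mathbb P_F\big(d_j\ge cR_{n/L}\big)\ge\frac12,$$
*where $R_{n/L}$ is computed from $B_r$.*

*Parts (i) and (ii) remain true when $(\tau,\theta)$ is restricted to a neighborhood, relative to $[0,1]\times(0,\infty)$, of any given $(\tau_0,\theta_0)$.*

Under (P) or (S), fix a confidence level in $(1/2,1)$. The smallest error that can be guaranteed at this level over $\mathcal C(B)$ is then equivalent to $3.591\ldots\times s_n|B'(s_n)|$ for $\tau$, and to $L$ times this quantity for $\log\theta$. Knowing $B$ does not reduce it.

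With $\tau$ known, the error on $\log\theta$ can be made $O_{\mathbb P}(B(s_n))$. The extra factor $\kappa(s_n)L$ in Theorem 1 is therefore a cost of not knowing $\tau$, and no estimator avoids it uniformly.

### 3.2 Application to Weibull and log-Weibull tail-distributions

Proposition 1 and Theorem 1, with $\gamma_n(k_n)\sim\kappa(t(k_n))$ from Lemma 4, give:

**Corollary 1** *Suppose that $(\mathbf A_1(\tau,\theta))$ and $(\mathbf A_2(\rho))$ hold with $\tau<1$. If $(k_n)$ is intermediate and satisfies (1) with $\lambda\neq0$, then*
$$\frac{u\sqrt{k_n}}{|\rho|(\log n)^\tau L}\big(\hat\theta_n^+(k_n)-\theta\big)\xrightarrow{d}\mathcal N\big((e^u-1)\lambda,\theta^2\big).$$

In [11], $\hat\tau_n-\tau$ is normalized by $\sqrt{k_n}D_n\to\infty$, and it is assumed that $\sqrt{k_n'}\,b(\exp K_\tau(t_n'))\to0$. This forces $k_n'\le\nu_n$ eventually, so that
$$\sqrt{k_n}D_n\le\sqrt{k_n}\log(k_n'/k_n)/t_n'\le\sqrt{k_n'}/t_n'=O(\sqrt{\nu_n}/\log n).$$
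Our normalization is of order $\sqrt{\nu_n}/(\log n)^\tau$. For the Gaussian law, $\sqrt{\nu_n}/\log n\to0$, so no sequences meet these two conditions of [11].

For power envelopes we do not claim that the order of the error on $\tau$ improves on [18, 1]. There the new points are the lower bound, the constant, the uniformity and the adaptation.

As an explicit case, take $B(t)=A\exp(\rho K_{\tau_0}(t))$ with $A>0$ and $0\le\tau_0<1/2$. Then $B(s_n)\sim B(\log n)$, and
$$R_n\sim w^{-1}A|\rho|(\log n)^{\tau_0}\exp(\rho K_{\tau_0}(\log n)).$$
For $\tau_0=0$, the minimax error on $\log\theta$ is thus equivalent to $w^{-1}A|\rho|(\log n)^\rho\log\log n$.

### 3.3 Application to the Fréchet maximum domain of attraction

The same argument, with $r=|\rho|$, gives:

**Corollary 2** *Suppose that $(\mathbf A_1(1,\theta))$ and $(\mathbf A_2(\rho))$ hold. If $(k_n)$ is intermediate and satisfies (1) with $\lambda\ne0$, then*
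$$\frac{u\sqrt{k_n}}{|\rho|\log(n/k_n)L}\big(\hat\theta_n^+(k_n)-\theta\big)\xrightarrow{d}\mathcal N\left(\frac{(e^u-1)\lambda}{1-\rho},\ \theta^2(1-e^{u/\rho})\right).$$

Over $\mathcal C(B_r)$, the minimax rate for $\tau$ is $n^{-r/(1+2r)}\log n$. When $r$ is unknown it becomes $(n/L)^{-r/(1+2r)}\log n$, and $\tau_n^\star$ attains it. The replacement of $n$ by $n/\log\log n$ was found by Carpentier and Kim [6] for the tail index of a law known to be of Pareto type.

## 4 Concluding remarks

Under (E) the bounds match only up to constants. Asymptotic normality is proved for deterministic sample fractions, not for $\hat k_n$. Extreme quantiles and non-absolutely continuous $V$ are not treated. Finally, the constant in $\Delta_n$ is conservative and several remainders vanish only on the scale of $\log\log n$, so we make no claim on finite-sample performance.

## 5 Proofs

We take $X_i=F^{\leftarrow}(1-e^{-E_i})$ with $E_i$ independent standard exponential. By Rényi's representation, the variables $Z_i=i(E_{n-i+1,n}-E_{n-i,n})$, $i<n$, are independent standard exponential. The lemmas are proved in the Appendix.

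### 5.1 Preliminary lemmas

The first lemma reduces the estimation errors to those of the two Hill statistics.

**Lemma 1** *Suppose that $(\mathbf A_3(\tau,\theta))$ holds, and let $k<k'$ be such that $\xi=\xi_n(k)$ and $\xi'=\xi_n(k')$ are finite. Write $t=t(k)$, $t'=t(k')$, $D=\log(t/t')$, $\hat\tau=\hat\tau_n(k,k')$ and $\hat\theta=\hat\theta_n(k,k')$. If $t'$ exceeds an absolute constant, then, with absolute implied constants,*
$$|\hat\tau-\tau|\le(1+O(1/t'))\frac{|\xi-\xi'|}{D},\qquad\log\frac{\hat\theta}{\theta}=\xi-(\hat\tau-\tau)(\log t+O(1/t)).$$
*If moreover $|\xi-\xi'|\le D/2$, then $\hat\tau-\tau=(1+O(1/t'))(\xi-\xi')/D$.*

The next two lemmas describe $\xi_n$.

**Lemma 2** *Under $(\mathbf A_3(\tau,\theta))$, for every intermediate $k=k_n$,*
$$\xi_n(k)=\bar\beta(t(k))+\frac1{k-1}\sum_{i<k}(Z_i-1)+o_{\mathbb P}(k^{-1/2}).$$

**Lemma 3** *For every envelope $B$ there is $t_B$ such that, if $k\ge10$, $t(k)\ge t_B$ and $0<y\le1/3$, then*
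$$\sup_{F\in\mathcal C(B)}\mathbb P_F\big(|\xi_n(k)|>B(t(k))+y\big)\le4e^{-ky^2/12}.$$

Two deterministic lemmas follow. Put $D(k)=\log(t(k)/t(k^+))$ and $g(k)=\sqrt kB(t(k))$, where $k$ may be real. The definitions and the monotonicity of $B$ give, for large $n$,

$$\frac1{2\sqrt L}\le\gamma_n(k)\le\frac{\log k}2\quad(k\in I_n),\tag{4}$$

$$g(\nu_n)=1,\qquad g(k_2)/g(k_1)\ge\sqrt{k_2/k_1}\quad(k_1\le k_2).\tag{5}$$

**Lemma 4** *Let $B$ be an envelope.*

*(i) $s_n\sim\log n/(1+2r)$, and $R_n=O((\log n)^{-c})$ for some $c>0$.*

*(ii) $B(se^{-x/\kappa(s)})/B(s)\to e^x$ as $s\to\infty$, locally uniformly in $x\ge0$.*

*(iii) Uniformly in $k\in I_n$, we have $\log t(k^+)\sim\log t(k)\sim L$ and $D(k)\sim u/\gamma_n(k)$.*

*(iv) The interval $[\nu_n/L^3,L^3\nu_n]$ is eventually contained in $I_n$. Uniformly on it, $\gamma_n(k)\sim\kappa(t(k))\sim\kappa(s_n)$ and $B(t(k^+))\sim e^uB(t(k))$. Under (P) or (S), also $B(t(k))\sim B(s_n)$.*

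**Lemma 5** *Let $B$ be an envelope and $n$ be large. There is a largest $k^\circ\in\mathcal K_n$ with $g(k^\circ)\le e^{-9}\sqrt L$, and it has the following properties.*

*(i) $\nu_n\le k^\circ\le L\nu_n$, and $\Delta_n(k^\circ)\le CR_{n/L}$ with $C$ absolute. Under (P) or (S), $\sqrt{L/k^\circ}=O(B(s_n))$.*

*(ii) $B(t(m))+B(t(m^+))\le\sqrt{L/m}$ for all $m\in\mathcal K_n$ with $m\le k^\circ$.*

The last lemma supplies the alternatives for the lower bounds. Fix $\bar\tau\in[0,1]$, $\theta_0>0$ and $1\le v\le s$. For $\bar\tau+z\in[0,1]$, let $P_z$ be the law of $\exp V_z(E_1)$, where $V_z$ is continuous and
$$V_z(t)=\theta_0K_{\bar\tau}(t)\quad(0<t\le s),\qquad V_z'(t)=\theta_0t^{\bar\tau-1}(t/v)^z\quad(t>s).$$
This law satisfies $(\mathbf A_3(\bar\tau+z,\theta_0v^{-z}))$ with $\beta(t)=-z\log(t/v)\mathbf 1\{t\le s\}$. Write $\mathcal H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let KL denote the Kullback–Leibler divergence.

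**Lemma 6** *There is an absolute constant $C$ such that:*

*(i) $\mathcal H^2(P_z,P_{z'})\le Ce^{-s}(z-z')^2(\log(s/v)+1/s)^2$.*

*(ii) If $\bar\tau=\theta_0=1$, $v=s$ and $0\le\delta\le1$, then $\mathrm{KL}(P_{-\delta},P_0)\le Ce^{-s}\delta^2/s^2$.*

### 5.2 Proofs of the main results

**Proof of Proposition 1** – For large $x$ and $1<y\le2$, condition $(\mathbf A_2(\rho))$ gives $|\log\ell(yx)-\log\ell(x)|\le\log y$. So $\log\ell$ is eventually Lipschitz in $\log x$. Letting $y\downarrow1$ shows that $x\ell'(x)/\ell(x)=b(x)(1+o(1))$ wherever $\ell'$ exists. Differentiating $(\mathbf A_1(\tau,\theta))$ then yields $(\mathbf A_3(\tau,\theta))$, with a version of $\beta$ such that $\theta(e^{\beta(t)}-1)\sim b(\exp K_\tau(t))$.

Next, uniformly in $y\in[1,2]$,
$$b(yx)K_\rho(2)\sim\log\frac{\ell(2yx)}{\ell(yx)}=b(x)\{K_\rho(2y)-K_\rho(y)+o(1)\}\sim b(x)y^\rho K_\rho(2).$$
Hence $b$ eventually has a constant sign $\omega$, and $|b|$ is regularly varying with index $\rho$. By the smooth variation theorem ([3], Theorem 1.8.2), there is a smooth $\tilde b\sim|b|$ with $x\tilde b'(x)/\tilde b(x)\to\rho$. Take $B(t)=\tilde b(\exp K_\tau(t))/\theta$, with $t_*$ large. ∎

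**Proof of Proposition 2** – Part (i) follows from Lemma 2 and the central limit theorem, applied to the independent sums of the $Z_i-1$ over $i<k_n$ and over $k_n\le i<k_n'$.

Under the assumptions of (ii), part (i) gives $\sqrt{k_n}(\xi_n(k_n)-\xi_n(k_n'))\xrightarrow{d}W$. Since $\sqrt{k_n}D_n\to\infty$, the last assertion of Lemma 1 applies with probability tending to one. Thus $\sqrt{k_n}D_n(\hat\tau_n-\tau)\xrightarrow{d}W$. Lemma 1 also gives
$$\frac{\sqrt{k_n}D_n}{\log t_n}\log\frac{\hat\theta_n}\theta=O_{\mathbb P}\left(\frac{D_n}{\log t_n}\right)-(1+o(1))\sqrt{k_n}D_n(\hat\tau_n-\tau).$$
The factor on the left diverges, so $\log(\hat\theta_n/\theta)$ may be replaced by $\hat\theta_n/\theta-1$. ∎

**Proof of Theorem 1** – By (5), $\nu_n/L\le k_n=O(\nu_n)$ eventually, so Lemma 4(iv) applies. We check the assumptions of Proposition 2(ii) for $k_n'=k_n^+$, which is intermediate by Lemma 4(iii).

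We have $\log t_n\sim L$ and $D_n\sim u/\gamma_n(k_n)\sim u/\kappa(t_n)=O(1)$. By Lemma 4(i), $\sqrt{k_n}D_n/L\ge c/(R_nL^{3/2})\to\infty$. Also $\log(k_n'/k_n)=t_n(1-e^{-D_n})$ tends to $u/r$ under (E) and to infinity otherwise. Hence $k_n/k_n'\to e^{-u/r}$.

As for the bias,
$$e^{\bar\beta(t)}-1=\frac{\int_0^\infty(e^{\beta(t+x)}-1)(1+x/t)^{\tau-1}e^{-x}dx}{\int_0^\infty(1+x/t)^{\tau-1}e^{-x}dx}.$$
The ratio $B(t+x)/B(t)$ is at most one and tends to $e^{-rx}$. Dominated convergence gives

$$\bar\beta(t)/B(t)\to\omega/(1+r).\tag{6}$$

Thus $\lambda_1=\lambda_0\omega/(1+r)$, and $\lambda_2=e^u\lambda_1$ by Lemma 4(iv). ∎

**Proof of Theorem 2** – Let $\mathrm{err}(k)$ be the value of $\max(d_1,d_2)$ for $(\hat\tau_n^+(k),\hat\theta_n^+(k))$. By (4), $1/L=o(\gamma_n(k))$ uniformly on $I_n$. Lemmas 1 and 4(iii) then give

$$\mathrm{err}(k)\le(1+o(1))\frac{\gamma_n(k)}u\big(|\xi_n(k)|+|\xi_n(k^+)|\big),\qquad k\in I_n.\tag{7}$$

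Here and below, the $o(1)$ terms are deterministic and uniform in $k$ and $F$. Part (iii) follows from (7), Lemma 4(iv), and Lemma 3 with $y$ a large multiple of $\nu_n^{-1/2}=B(s_n)$.

*Step 1: $\hat k_n\ge k^\circ$.* Let $\Omega_n$ be the event that
$$|\xi_n(j)|\le B(t(j))+4\sqrt{L/j}\quad\text{for all }j\in\{k,k^+:k\in\mathcal K_n\}.$$
There are at most $3e^L$ such $j$. By Lemma 3, $\mathbb P_F(\Omega_n^c)\le12e^{-L/3}$ for large $n$.

On $\Omega_n$, (7) and Lemma 5(ii) show that every $m\le k^\circ$ in $\mathcal K_n$ satisfies
$$\mathrm{err}(m)\le(1+o(1))\frac9u\gamma_n(m)\sqrt{L/m}\le\frac{\Delta_n(m)}2,$$
because $9/u<8$. Since $\gamma_n(2m)/\gamma_n(m)\le(1+\log2/\log m)^2$, the function $\Delta_n$ decreases along $\mathcal K_n$ for large $n$. The triangle inequality then shows that $k^\circ$ satisfies (3). Hence $\hat k_n\ge k^\circ$ on $\Omega_n$.

*Step 2: part (ii).* On $\Omega_n$, apply (3) with $k=\hat k_n$ and $m=k^\circ$. This gives $\mathrm{err}(\hat k_n)\le\frac32\Delta_n(k^\circ)$, and Lemma 5(i) concludes. For $B_r$ we have $\kappa(t)=-\log B_r(t)=rt$, so the estimates in Lemmas 3–5 are uniform over $r$ in compact sets.

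*Step 3: part (i).* The set $\mathcal J=\mathcal K_n\cap[k^\circ,L^2\nu_n]$ has $O(\log L)$ elements. Let $\Omega_n'$ be the event that
$$|\xi_n(j)|\le B(t(j))+L^{1/4}/\sqrt j\quad\text{for all }j\in\{k,k^+:k\in\mathcal J\}.$$
By Lemma 3, its complement has probability $O(e^{-\sqrt L/12}\log L)$. By Lemma 5(i), $L^{1/4}/\sqrt{k^\circ}=o(B(s_n))$. So (7), Lemma 4(iv) and (2) give, on $\Omega_n'$,
$$\max_{k\in\mathcal J}\mathrm{err}(k)\le(1+o(1))\,\kappa(s_n)B(s_n)\frac{1+e^u}u=(1+o(1))R_n.$$

Work on $\Omega_n\cap\Omega_n'$. If $\hat k_n\in\mathcal J$, the proof is complete. Otherwise $\hat k_n$ exceeds $m=\max\mathcal J\ge L^2\nu_n/2$. Then (3) gives $\mathrm{err}(\hat k_n)\le\mathrm{err}(m)+\Delta_n(m)$, and $\Delta_n(m)=O(R_n/\sqrt L)$. ∎

**Proof of Theorem 3** – For (i) and (ii) we use a two-point argument, in the tradition of [13, 8]. Fix $\varepsilon\in(0,1)$, $M>0$ and $(\tau_0,\theta_0)$, and set
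$$s=s_n+M,\qquad v=se^{-w/\kappa(s)},\qquad\delta=(1-\varepsilon/2)\frac{\kappa(s)B(s)}w.$$
Then $\delta\sim(1-\varepsilon/2)e^{-rM}R_n$ and $\log v\sim L$. Let $\bar\tau$ be the point of $[\delta,1-\delta]$ nearest to $\tau_0$. By Lemma 4(i), the parameters $(\bar\tau\pm\delta,\theta_0v^{\mp\delta})$ of $P_{\pm\delta}$ tend to $(\tau_0,\theta_0)$.

To see that $P_{\pm\delta}\in\mathcal C(B)$, we prove that, for large $n$,

$$\delta|\log(t/v)|\le(1-\varepsilon/4)B(t),\qquad t_*\le t\le s.\tag{8}$$

Write $t=se^{-x/\kappa(s)}$ with $x\ge0$. The left side of (8) equals $(1-\varepsilon/2)B(s)|x-w|/w$. Choose $x_0\ge w$ such that $x/w\le e^{x/3}$ for $x\ge x_0$. Put $s^-=\sqrt s$ under (P) and $s^-=s/2$ otherwise. For large $n$, $\kappa\ge\kappa(s)/3$ on $[s^-,s]$. Three cases cover all $t$.

- Let $x\le x_0$. The maximum of $(x-w)e^{-x}$ is $e^{-1-w}=w$, so $|x-w|/w\le e^x$ for all $x\ge0$. Lemma 4(ii) gives (8).
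- Let $x>x_0$ and $t\ge s^-$. Then $B(t)\ge B(s)e^{x/3}\ge B(s)|x-w|/w$.
- Let $t<s^-$. Then $B(t)\ge B(s)(s/s^-)^{\kappa(s)/3}$, while the left side of (8) is at most $\delta\log s$. This suffices, because $(s/s^-)^{\kappa(s)/3}/(\kappa(s)\log s)\to\infty$.

Since $\kappa(t)/t$ is bounded, Lemma 6(i) gives
$$n\mathcal H^2(P_\delta,P_{-\delta})\le C_Bne^{-s}B^2(s)\le C_Be^{-M},$$
where $C_B$ depends only on $B$. The total variation distance between the laws of the two samples is therefore at most $\eta=(C_Be^{-M})^{1/2}$.

The two events $\{|\tilde\tau-(\bar\tau\pm\delta)|<\delta\}$ are disjoint. So are the two events $\{|\log\tilde\theta-\log(\theta_0v^{\mp\delta})|<\delta\log v\}$. In each pair, one event has probability at most $(1+\eta)/2$ under its own law. Hence, for large $n$ and every estimator,
$$\max_{F\in\{P_\delta,P_{-\delta}\}}\mathbb P_F\big(d_j\ge(1-\varepsilon)e^{-rM}R_n\big)\ge\frac{1-\eta}2.$$
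If $r=0$, letting $M\to\infty$ proves (i). If $r>0$, fixing $M$ with $\eta\le1/3$ proves (ii).

For (iii) we use many alternatives, as in [6]. Take points $v_1<\dots<v_N$, spaced by $3$, in the interval
$$\left[\frac{\log(n/L)}{1+2r_+},\ \frac{\log(n/L)}{1+2r_-}\right],$$
with $N$ maximal. Then $\log N\sim L$. Define $r_i\in[r_-,r_+]$ by $(1+2r_i)v_i=\log(n/L)$. For a constant $0<c_0\le r_-/2$, put
$$\delta_i=c_0v_ie^{-r_iv_i}=c_0v_i\sqrt{Le^{v_i}/n}.$$
Let $Q_i$ be the law $P_{-\delta_i}$ of Lemma 6(ii) with $s=v_i$. Its parameters are $(1-\delta_i,v_i^{\delta_i})$, and the law $P_0$ does not depend on $i$.

We have $Q_i\in\mathcal C(B_{r_i})$ provided $c_0v_i\log(v_i/t)\le e^{r_i(v_i-t)}$ on $[1,v_i]$. For $t\ge v_i/2$, the left side is at most $2c_0(v_i-t)\le r_i(v_i-t)$. For $t<v_i/2$, it is at most $c_0v_i\log v_i\le e^{r_-v_i/2}$ when $n$ is large. So the condition holds.

Fano's inequality (see [16], Chapter 2) states that disjoint events $A_1,\dots,A_N$ satisfy
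$$\frac1N\sum_iQ_i^{\otimes n}(A_i)\le\frac{\max_i n\,\mathrm{KL}(Q_i,P_0)+\log2}{\log N}.$$
By Lemma 6(ii), $n\,\mathrm{KL}(Q_i,P_0)\le Cc_0^2L$. The right side is thus eventually below $1/2$ if $c_0$ is small.

Since $\delta_{i+1}>4\delta_i$, the events $\{|\tilde\tau-1+\delta_i|<\delta_i/2\}$ are disjoint. So are the events $\{|\log\tilde\theta-\delta_i\log v_i|<(\delta_i/2)\log v_i\}$. Finally, $\log v_i\sim L$ uniformly, and $\delta_i$ equals $c_0w/r_i$ times the value of $R_{n/L}$ for $B_{r_i}$. This proves (iii). ∎

*Remark.* Let $B=A\exp(\rho K_{\tau_0})$. On $[1,s]$ we have $|K_{\bar\tau\pm\delta}-K_{\tau_0}|\le2\delta s^{\tau_0+2\delta}\log^2s\to0$. By (8), each of the laws $P_{\pm\delta}$ eventually satisfies $|\beta|\le A\exp(\rho K_\tau)$ with its own $\tau$. Parts (i) and (ii) therefore persist when the envelope is tied to $\tau$, as it is in [12].

## Appendix: Proof of auxiliary results

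**Proof of Lemma 1** – We have $\mu_z(t)=t^{z-1}G(z,1/t)$, where $G(z,y)=\int_0^\infty(1+yx)^{z-1}e^{-x}dx$. The function $G$ is positive and $C^2$ on $[-1,2]\times[0,1]$, and $G(z,0)=1$. So $\partial_z\log G(z,y)$ vanishes at $y=0$ and is Lipschitz in $y$, uniformly in $z$. It follows that $\partial_z\log\mu_z(t)=\log t+O(1/t)$, which gives the formula for $\hat\theta$.

Let $\Psi(z)=\log(\mu_z(t)/\mu_z(t'))$. Since $1/t'-1/t\le D/t'$, we get $\Psi'(z)=D(1+O(1/t'))$, which is at least $D/2$ for large $t'$. By definition, $\Psi(\hat\tau)$ is the projection of $\Psi(\tau)+\xi-\xi'$ on the interval $\Psi([-1,2])$. This interval contains $[\Psi(\tau)-D/2,\Psi(\tau)+D/2]$. Hence $|\Psi(\hat\tau)-\Psi(\tau)|\le|\xi-\xi'|$, and $\Psi(\hat\tau)-\Psi(\tau)=\xi-\xi'$ when $|\xi-\xi'|\le D/2$. The mean value theorem concludes. ∎

The next two proofs share some notation. Let $t=t(k)$ and $T=E_{n-k+1,n}$. Taken in random order, the $k-1$ excesses over $T$ are independent standard exponential variables $U_i$, independent of $T$. We have $\sum_{i<k}U_i=\sum_{i<k}Z_i$ and, on $\{T\ge t_*\}$,

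$$H_n(k)=\frac1{k-1}\sum_{i<k}\{V(T+U_i)-V(T)\}.\tag{9}$$

The number of $E_i$ above $t\pm y$ is binomial with mean $ke^{\mp y}$. For $0<y\le1\le t$, Chernoff's bound gives

$$\mathbb P(|T-t|>y)\le e^{-k(e^{-y}-1+y)}+e^{-k(e^y-1-y)}\le2e^{-ky^2/3}.\tag{10}$$

**Proof of Lemma 2** – Fubini's theorem gives $\mathbb E\{V(x+U_1)-V(x)\}=h(x)$, and $h(x)\sim\theta x^{\tau-1}$ as $x\to\infty$. The variable $\{V(x+U_1)-V(x)\}/h(x)-U_1$ is thus centered. It is bounded by a constant multiple of $U_1$ and tends to zero as $x\to\infty$, so its variance tends to zero.

Since $T\to\infty$ in probability, (9) and Chebyshev's inequality given $T$ yield
$$\frac{H_n(k)}{h(T)}=\frac1{k-1}\sum_{i<k}Z_i+o_{\mathbb P}(k^{-1/2}).$$
Moreover $(\log h)'=1-V'/h$ almost everywhere, and this tends to zero. By (10), $T-t=O_{\mathbb P}(k^{-1/2})$, so $\log(h(T)/h(t))=o_{\mathbb P}(k^{-1/2})$. Taking logarithms proves the lemma. ∎

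**Proof of Lemma 3** – Let $Y_i=T^{1-\tau}\{K_\tau(T+U_i)-K_\tau(T)\}\in[0,U_i]$, and let $\bar Y$ be their average. Given $T$, the $Y_i$ are independent, with mean $G=G(\tau,1/T)\in[1-1/T,1]$ and $q$th moments at most $q!$.

Put $x=2y/3\le1/4$. Under this moment bound, Bernstein's inequality ([4], Corollary 2.11) reads
$$\mathbb P(|\bar Y-G|>x\mid T)\le2\exp\left(-\frac{(k-1)x^2}{4+2x}\right)\le2e^{-kx^2/5}.$$
With (10), the event $\{|\bar Y-G|\le x,\ |T-t|\le x\}$ has probability at least $1-4e^{-ky^2/12}$.

On this event, for large $t$, (9) and the monotonicity of $B$ give $|\log H_n(k)-\log(\theta T^{\tau-1}\bar Y)|\le B(T)$. Also $T^{\tau-1}G=\mu_\tau(T)$ and $|(\log\mu_\tau)'(s)|\le1/s$. Therefore
$$|\xi_n(k)|\le B(t)+x\sup_{s\ge t-1}|B'(s)|+\frac{x}{G-x}+\frac x{t-1}.$$
Since $|B'(s)|=\kappa(s)B(s)/s\to0$, the right side is at most $B(t)+3x/2=B(t)+y$ for $t$ large enough. ∎

**Proof of Lemma 4** – Let $\phi=-\log B$, so that $\phi'(t)=\kappa(t)/t$. Under (P), $\phi(t)\sim a\log t$. Under (S) and (E), Karamata's theorem gives $\phi\sim\kappa/\alpha$, and so $\log\phi(t)\sim\alpha\log t$.

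(i) The first claim follows from $s_n+2\phi(s_n)=\log n$ and $\phi(s)/s\to r$. For the second, $\kappa(s)B(s)=s^{-a+o(1)}$ under (P), and it decreases faster than any power of $s$ otherwise.

(ii) The logarithm of the ratio is $\int_0^x\kappa(se^{-y/\kappa(s)})/\kappa(s)\,dy$. Under (P) the integrand clearly tends to one, uniformly for bounded $y$. Otherwise $\kappa(s)\to\infty$, and the uniform convergence theorem for regularly varying functions gives the same limit.

(iii) Put $\tilde t=t(k)e^{-u/\gamma_n(k)}$. By (4),
$$L\ge\log t(k)\ge\log\tilde t\ge L-\log L-2u\sqrt L.$$
Rounding gives $0\le\tilde t-t(k^+)\le1/k$, and hence $0\le D(k)-u/\gamma_n(k)\le1/k$. By (4), $\gamma_n(k)/k\to0$ uniformly on $I_n$. Both claims follow.

(iv) On this interval, $t(k)=s_n+O(\log L)$ and $\log k=2\phi(s_n)+O(\log L)\sim2\phi(s_n)$. This proves the inclusion in $I_n$, and that $\kappa(t(k))\sim\kappa(s_n)$.

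Under (P), $\log k\sim2aL$, so $\gamma_n(k)\to a$. Under (S) and (E), $\log\log k\sim\alpha L$, so $\gamma_n(k)\sim\alpha\phi(s_n)\sim\kappa(s_n)$. Parts (ii) and (iii) now give $B(t(k^+))\sim e^uB(t(k))$.

Under (P) or (S), $\phi'(t)=O(t^{-c})$ for some $c>0$. Hence $\phi(t(k))-\phi(s_n)\to0$. ∎

**Proof of Lemma 5** – (i) Since $\phi'$ is bounded, $g(2\nu_n)=O(1)$. The power of $2$ in $[\nu_n,2\nu_n)$ therefore satisfies the defining inequality for large $n$. So $k^\circ$ exists and $k^\circ\ge\nu_n$.

Let $k^*=n\exp(-s_{n/L})$, so that $g(k^*)=\sqrt L$. By (5), $k^\circ\le k^*\le L\nu_n$. Thus $2k^\circ\in\mathcal K_n$, and maximality gives $g(2k^\circ)>e^{-9}\sqrt L$. By (5) again, $2k^\circ\ge e^{-18}k^*$. Consequently
$$\sqrt{L/k^\circ}\le\sqrt2\,e^9\sqrt{L/k^*}=\sqrt2\,e^9B(s_{n/L}).$$
Lemma 4(iv), applied at $k^\circ$ and at $k^*$, gives the remaining claims.

(ii) As $B(t(m))\le B(t(m^+))$, it suffices to show that $\sqrt{m/L}\,B(t(m^+))\le1/2$. Put $t^\circ=t(k^\circ)$ and $Q=\gamma_n(k^\circ)/\gamma_n(m)$.

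Suppose first that $t(m^+)<t^\circ$. On $[t(m^+),t^\circ]$ we have $\kappa\le(1+o(1))\kappa(t^\circ)$. Under (P), this holds because $t(m^+)\to\infty$ uniformly. Under (S) and (E), it holds because a locally bounded regularly varying function of positive index is equivalent to its running supremum ([3], Theorem 1.5.3).

Since $\log(t^\circ/t(m^+))\le D(m)$, Lemma 4(iii, iv) gives $B(t(m^+))\le e^{2Q}B(t^\circ)$. This inequality is trivial if $t(m^+)\ge t^\circ$. In all cases, therefore,

$$\sqrt{m/L}\,B(t(m^+))\le e^{2Q-9}\sqrt{m/k^\circ}.\tag{11}$$

Three cases cover all $m$.

- Let $m\ge\sqrt{k^\circ}$. Then $Q\le2(1+\log2)\le4$, and the right side of (11) is at most $e^{-1}$.
- Let $m<\sqrt{k^\circ}$, and suppose that (P) holds or that $\log m\ge L^2$. Under (P), (4) gives $Q=O(\sqrt L)$, while $\log k^\circ\sim2aL$. If $\log m\ge L^2$, then $\gamma_n(m)\ge L/2$, and (4) gives $Q\le(\log k^\circ)/L$. Either way $Q=o(\log k^\circ)$, so the right side of (11) is at most $(k^\circ)^{-1/4+o(1)}$.
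- Suppose that (S) or (E) holds and that $\log m<L^2$. By Lemma 4(iii), $\phi(t(m^+))=e^{(\alpha+o(1))L}\ge L^2$. Hence $\sqrt m\,B(t(m^+))\le1$.

In each case the required bound holds for large $n$, uniformly in $m$. ∎

**Proof of Lemma 6** – The laws $P_z$ coincide on $\{\log X\le V_0(s)\}$ and give mass $e^{-s}$ to its complement. On that complement, the conditional density of $\log X-V_0(s)$ is
$$f_z(y)=\frac{e^{-x}}{V_z'(s+x)},\qquad y>0,$$
where $x=x(z,y)$ solves $\int_s^{s+x}V_z'(t)\,dt=y$. Under $f_z$, the variable $x$ is standard exponential.

(i) Differentiating at fixed $y$ gives
$$\partial_zx=-\int_s^{s+x}\frac{V_z'(t)}{V_z'(s+x)}\log\frac tv\,dt,\qquad\partial_z\log f_z=-\left(1+\frac{\bar\tau+z-1}{s+x}\right)\partial_zx-\log\frac{s+x}v.$$
The ratio in the integral is at most $1+x$, and the factor in parentheses lies in $[0,1]$. With $\Lambda=\log(s/v)+1/s$, we have $0\le\log(t/v)\le(1+x)\Lambda$ on $[s,s+x]$. Hence $|\partial_z\log f_z|\le(1+x)^3\Lambda$.

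Write $\sqrt{f_z}-\sqrt{f_{z'}}$ as the integral of its derivative in $z$. The Cauchy–Schwarz inequality and Fubini's theorem give
$$\int(\sqrt{f_z}-\sqrt{f_{z'}})^2\,dy\le\frac14(z-z')^2\Lambda^2\int_0^\infty(1+x)^6e^{-x}dx.$$
Multiplying by $e^{-s}$ proves (i).

(ii) Here $f_0(y)=e^{-y}$, and
$$\log\frac{f_{-\delta}(y)}{f_0(y)}=y-x+\delta\log(1+x/s),\qquad y=\int_0^x(1+x'/s)^{-\delta}dx'.$$
This expression vanishes at $x=0$. By concavity, $(1+x/s)^{-\delta}=(1-x/(s+x))^\delta\le1-\delta x/(s+x)$. The derivative of the expression in $x$ is therefore at most $\delta(1-x)/(s+x)$, and the expression never exceeds $1/2$.

Thus $q=dP_{-\delta}/dP_0\le2$, and
$$\mathrm{KL}(P_{-\delta},P_0)\le\int(q-1)^2dP_0\le(1+\sqrt2)^2\,\mathcal H^2(P_{-\delta},P_0).$$
Part (i) with $v=s$ completes the proof. ∎
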